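\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathpazo,enumitem}

\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pl}{\underline{P}}
\newcommand{\Pu}{\overline{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\viol}{viol}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Sharp probability bounds under $(n-1)$-wise independence can require exponential time once variables take three values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $n$ events that are $(n-1)$-wise independent, Natarajan, Ramachandra and Tan computed in polynomial time the sharp bounds on the probability that at least $k$ occur. We determine how far this extends to $(n-1)$-wise independent random variables, of which $r$ take three values and the rest take two. For events that each depend on $\ell$ consecutive variables, with $\ell$ fixed, polynomial time suffices when $r=O(\log n)$. For a large enough constant $\ell$, it fails once $r=\omega(\log n)$ is allowed, even with uniform marginals. With this $\ell$ and unrestricted $r$, deciding whether a union of $n$ such events can have probability one is EXP-complete and needs time exponential in $n$. It is also EXP-complete to compare a given number with the sharp tail bound for a weighted sum of the variables, the weights being written in binary. The time lower bounds hold for all deterministic algorithms and use no unproved hypothesis. Finally, for $n$ uniform variables with a fixed number $q\ge3$ of values, we show that the logarithm of the number of extreme measures is $(q-1)^n$ up to a factor $O(n)$.
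\end{abstract}

\noindent{\small\textit{Keywords:} $(n-1)$-wise independence, probability bounds, exponential time, polystochastic matrices, probabilistic method}

\noindent{\small\textit{2020 MSC:} 60E15, 68Q17, 52B05}

\section{Introduction}

Let $\B=\{-1,1\}$ and $\T=\{-1,0,1\}$, and let $\Omega=\Omega_1\times\dots\times\Omega_n$, where $n\ge2$ and each $\Omega_i$ is $\B$ or $\T$. The coordinate $X_i$ is called a \emph{bit} in the first case and a \emph{trit} in the second. We write $r$ for the number of trits, and $[n]=\{1,\dots,n\}$. Prescribe a marginal distribution with positive rational probabilities for each $X_i$, and let $P_0$ be the product of these distributions. Let $\mathcal P$ be the set of probability measures with the same marginals under which any $n-1$ of the variables are mutually independent. The \emph{sharp bounds} for an event $E\subseteq\Omega$ are
\[
\Pl(E):=\min_{P\in\mathcal P}P(E),\qquad \Pu(E):=\max_{P\in\mathcal P}P(E).
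\]

The case $r=0$ is that of $n$ random events. Natarajan, Ramachandra and Tan \cite{NRT} showed that $\mathcal P$ is then a line segment and found its endpoints. They deduced a polynomial time algorithm for the sharp bounds on the probability that at least $k$ of the events occur. Since $(n-1)$-wise independence is so close to mutual independence, one might expect a similar result for variables with a few more values. The familiar constructions already show that there will be more extreme measures.

\begin{example}[Sums modulo three]
Take uniform marginals. For $n$ bits, the two extreme points of $\mathcal P$ are the uniform measures on $\{X_1\cdots X_n=1\}$ and $\{X_1\cdots X_n=-1\}$. For $n$ trits, the uniform measure on the solutions of
\[
X_n\equiv c\pm X_1\pm\dots\pm X_{n-1}\pmod 3
\]
is an extreme point for each $c\in\T$ and each choice of signs. This gives $3\cdot2^{n-1}$ extreme points, which turn out to be a vanishing fraction of the total.
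\end{example}

We show that the third value makes sharp bounds provably intractable. Call an event \emph{$\ell$-local} if it is determined by at most $\ell$ consecutive variables. Such an event is specified by the location of these variables and the list of words on which it occurs. The events in \cite{NRT} are $1$-local. Throughout, algorithms are deterministic multitape Turing machines, and EXP is the class of problems solvable in time $2^{N^{O(1)}}$ on inputs of length $N$.

\subsection*{Overview}

Section \ref{sec:structure} describes $\mathcal P$ and extends the algorithm of \cite{NRT} to $\ell$-local events, for fixed $\ell$, at the cost of a factor $2^{O(r)}$ (Theorem \ref{thm:algorithm}). It also estimates the number of extreme measures for uniform marginals (Theorem \ref{thm:vertices}), improving the lower bounds of Potapov and Taranenko \cite{PT}.

Section \ref{sec:games} contains the main construction. Lemmas \ref{lem:glue}--\ref{lem:flow} lead to Theorem \ref{thm:simulation}. It gives a sharp bound, for uniform marginals and local events, that equals a known multiple of the value of a game with exponentially many positions.

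Section \ref{sec:complexity} derives the lower bounds. Theorem \ref{thm:union} treats unions of $\ell$-local events for a large constant $\ell$, and shows that the factor $2^{O(r)}$ is optimal up to the constant in the exponent. Theorem \ref{thm:tail} treats tails of sums with weights written in binary. Both concern exact answers or exponentially small additive errors.

The examples in Section \ref{sec:examples} show that a sharp bound can have exponentially many digits, and that events involving only two variables each are enough for EXP-completeness.

\section{Structure of $(n-1)$-wise independent measures}\label{sec:structure}

A \emph{line} in a product set is obtained by fixing all coordinates but one. Let $V_r$ be the space of functions $\T^r\to\R$ that sum to zero on every line, and put
\[
K_r:=\{h\in V_r:\ |h(x)|\le1\text{ for all }x\}.
\]
In particular $V_0=\R$. For a vector $x$ with entries in $\T$, let $|x|$ be the number of its nonzero entries and $\chi(x)$ their product. Write an outcome as $(x,y)$, where $x\in\T^r$ lists the trits and $y\in\B^{n-r}$ lists the bits. For $r=0$, the next statement is the one-parameter description in \cite{NRT}.

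\begin{proposition}\label{prop:measures}
Let $r<n$. Then $\mathcal P$ consists of the nonnegative functions of the form $P(x,y)=P_0(x,y)+\chi(y)f(x)$ with $f\in V_r$. For uniform marginals, these are exactly the functions
\begin{equation}\label{eq:measures}
P(x,y)=\frac{1+\chi(y)h(x)}{|\Omega|},\qquad h\in K_r.
\end{equation}
\end{proposition}

\begin{proof}
A nonnegative $P$ lies in $\mathcal P$ if and only if it has the same marginal as $P_0$ on every set of $n-1$ variables. Equivalently, $P-P_0$ sums to zero on every line. In the direction of a bit, this says that changing the bit changes the sign, so $P-P_0=\chi(y)f(x)$. In the remaining directions it says that $f\in V_r$. As $\chi(y)$ takes both signs, the expression in \eqref{eq:measures} is nonnegative exactly when $|h|\le1$.
\end{proof}

For an event $E$ and a function $\psi:\T^r\to\R$, define
\[
\psi_E(x):=\sum_{y:\,(x,y)\in E}\chi(y),\qquad
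\|\psi\|:=\max_{h\in K_r}\sum_x\psi(x)h(x).
\]
Since $K_r=-K_r$, for uniform marginals and $r<n$ we obtain
\begin{equation}\label{eq:bounds}
\Pl(E)=\frac{|E|-\|\psi_E\|}{|\Omega|},\qquad
\Pu(E)=\frac{|E|+\|\psi_E\|}{|\Omega|}.
\end{equation}

\begin{theorem}\label{thm:algorithm}
Fix $\ell$. Given the marginals, a list of $\ell$-local events and an integer $k$, the sharp bounds on the probability that at least $k$ of the events occur are computable in time $2^{O(r)}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
Let $E$ be the event in question. If $r=n$, the definition of the bounds is a linear program in $3^r$ unknowns. Otherwise Proposition \ref{prop:measures} gives
\[
P(E)=P_0(E)+\sum_x\psi_E(x)f(x).
\]
The number $P_0(E)$ and each $\psi_E(x)$ can be computed by dynamic programming from left to right. The state consists of the last $\ell$ values and the number of events that have occurred so far. Nonnegativity of $P$ amounts to
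\[
-P_0(x)\min_{\chi(y)=1}P_0(y)\ \le\ f(x)\ \le\ P_0(x)\min_{\chi(y)=-1}P_0(y),
\]
where $P_0(x)$ and $P_0(y)$ denote marginal probabilities. The two minima are given explicitly in \cite[Lemmas 7 and 8]{NRT}. It remains to solve a linear program with $3^r$ unknowns and $2^{O(r)}$ constraints.
\end{proof}

When $r=0$, this algorithm only has to compare two measures. The next theorem counts the extreme measures when every variable has $q\ge3$ values. It is not needed in the later sections.

\begin{theorem}\label{thm:vertices}
Let $q\ge3$, and let $N(q,n)$ be the number of extreme points of the set of $(n-1)$-wise independent measures on $[q]^n$ with uniform marginals. Then
\[
\frac{(q-1)^{n-1}}{\pi^2\,n\ln q}\ \le\ \ln N(q,n)\ \le\ n(q-1)^n\ln q.
\]
\end{theorem}

\begin{proof}
Let $V$ be the space of functions on $[q]^n$ with zero line sums, with the inner product of $L^2(P_0)$. Its dimension is $d=(q-1)^n$. The measures in question have densities $1+h$, where $h$ ranges over the polytope $K=\{h\in V:h\ge-1\}$. A vertex is determined by $d$ of the $q^n$ inequalities, which proves the upper bound.

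Line sums give $0\le1+h\le q$ on $K$. Hence
\[
\|h\|_2^2=\|1+h\|_2^2-1\le q-1.
\]
Let $f_1,\dots,f_d$ be an orthonormal basis of $V$, and let $G=\sum_i\gamma_if_i$ with independent standard normal $\gamma_i$. The variance $\sum_if_i(x)^2$ of $G(x)$ does not depend on the basis. By symmetry it does not depend on $x$, so it equals its average $d$. Put
\[
A=\max_x(-G(x)),\qquad B=\max_{h\in K}\langle G,h\rangle.
\]
The expected maximum of $m$ centred normal variables of variance at most $\sigma^2$ is at most $\sigma\sqrt{2\ln m}$. Since $B$ is attained at a vertex,
\[
\mathbb EA\le\sqrt{2dn\ln q},\qquad \mathbb EB\le\sqrt{2(q-1)\ln N(q,n)}.
\]
Almost surely $A>0$ and $G/A\in K$, so $\|G\|_2^2\le AB$. Also $\|G\|_2\ge d^{-1/2}\sum_i|\gamma_i|$. The Cauchy--Schwarz inequality now gives
\[
\frac{2d}{\pi}\le(\mathbb E\|G\|_2)^2\le\mathbb EA\cdot\mathbb EB
\le2\sqrt{d(q-1)\,n\ln q\,\ln N(q,n)}.
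\]
Squaring proves the lower bound.
\end{proof}

Up to scaling, these measures are the polystochastic matrices of order $q$ and dimension $n$. For fixed $q$, Potapov and Taranenko \cite{PT} gave an upper bound of the same order as above and asked for the asymptotics. Their lower bound on $\ln N(3,n)$ has order $2^{\delta n}$ with $\delta\approx0.047$. The lower bounds they record for $q\ge4$ have order at most $(q/2)^n$. Theorem \ref{thm:vertices} identifies the correct base as $q-1$. Its proof adapts the argument by which Figiel, Lindenstrauss and Milman \cite{FLM} relate the numbers of vertices and facets of a symmetric polytope.

\section{Probability bounds that simulate a game}\label{sec:games}

From now on the marginals are uniform. By \eqref{eq:measures}, an outcome $(x,y)$ has probability zero exactly when $h(x)=-\chi(y)$. We therefore study what can be expressed by prescribing values $\pm1$ for a member of $K_r$. A \emph{pattern} is a function $\phi:\T^r\to\{-1,0,1\}$, and the \emph{cost} of $h\in K_r$ is
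\[
\Delta_\phi(h):=\sum_{x:\,\phi(x)\ne0}|h(x)-\phi(x)|
=\sum_{x:\,\phi(x)\ne0}\bigl(1-\phi(x)h(x)\bigr).
\]

The family of sets $K_r$ is closed under tensor products, under fixing some coordinates, and under permuting the three symbols in any coordinate. The function $e(x):=(-1/2)^{|x|}$, also used in \cite{PT}, belongs to $K_r$ for every $r$. We write $\eps_j$ for the $j$th unit vector. Every $g:\B^r\to\R$ has a unique extension to a member of $V_r$, namely
\begin{equation}\label{eq:extension}
g(x)=(-1)^{r-|x|}\sum_{x'}g(x'),
\end{equation}
where $x'$ ranges over the points of $\B^r$ that agree with $x$ in its nonzero coordinates. In particular, $|g(x)|\le\|g\|_1:=\sum_{x'\in\B^r}|g(x')|$.

The first lemma joins two functions at a point where they agree.

\begin{lemma}\label{lem:glue}
Let $f\in K_r$ and $f'\in K_{r'}$ satisfy $f(u)=f'(u')$. Then some $H\in K_{r+r'}$ has $H(\cdot,u')=f$ and $H(u,\cdot)=f'$.
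\end{lemma}

\begin{proof}
Permute symbols so that $u=0$ and $u'=0$, and let $\gamma$ be the common value. The function
\[
H(x,x')=f(x)e(x')+e(x)f'(x')-\gamma e(x)e(x')
\]
lies in $V_{r+r'}$ and has the required restrictions. It remains to bound it when $x,x'\ne0$. If $|x|+|x'|\ge3$, then $|H|\le\frac12+\frac14+\frac18$. If $|x|=|x'|=1$, then $\gamma=-f(x)-f(-x)$, and so
\[
H(x,x')=-\tfrac14f(x)+\tfrac14f(-x)-\tfrac12f'(x')\in[-1,1].\qedhere
\]
\end{proof}

The second lemma shows that values $\pm1$ can force a value $1/2$.

\begin{lemma}\label{lem:half}
There exist $v\in K_7$, $u\in\T^7$, $Y\subset\T^7$ and signs $\sigma_t\in\B$ for $t\in Y$, such that $v(u)=1/2$, $|v|=1$ on $Y$, and
\begin{equation}\label{eq:half}
f(u)=\frac12\sum_{t\in Y}\sigma_tf(t),\quad\text{for all }f\in V_7.
\end{equation}
\end{lemma}

\begin{proof}
Define $g$ on $\B^3$ to be $1/2$ at the three points with exactly one negative entry, $-1/2$ at $(-1,-1,-1)$, and $0$ at the remaining points
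\[
p_1=(1,1,1),\quad p_2=(1,-1,-1),\quad p_3=(-1,1,-1),\quad p_4=(-1,-1,1).
\]
Extend $g$ by \eqref{eq:extension}. For $x\ne0$ the sum has at most two nonzero terms, and $g(0)=-1$. Thus $g\in K_3$. Moreover $g(\eps_i)=1$ for $i\in[3]$. By \eqref{eq:extension}, every $f\in V_3$ satisfies
\begin{multline}\label{eq:three}
2f(1,1,-1)=f(\eps_1)+f(\eps_2)-f(\eps_3)\\-f(p_1)-f(p_2)-f(p_3)+f(p_4).
\end{multline}
The identity function on $\T$ belongs to $K_1$ and vanishes at $0$. Use Lemma \ref{lem:glue} to attach a copy of it at each of $p_1,\dots,p_4$ in turn. This gives $v\in K_7$ with $v(x,0)=g(x)$ and $v(p_j,\pm\eps_j)=\pm1$.

Let $u=((1,1,-1),0)$, and let $Y$ consist of the three points $(\eps_i,0)$ and the eight points $(p_j,\pm\eps_j)$. For $f\in V_7$, apply \eqref{eq:three} to $f(\cdot,0)$ and substitute $f(p_j,0)=-f(p_j,\eps_j)-f(p_j,-\eps_j)$. The result is \eqref{eq:half}.
\end{proof}

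The third lemma is the main step. It imposes exponentially many conditions $g(x)=0$ and $g(x)\ge0$ by means of only a few extra trits.

For $I\subseteq[r]$, let $Z(I)$ be the set of points of $\T^r$ whose nonzero coordinates are exactly those in $I$. Let $Z_1,\dots,Z_J$ be distinct sets of this form, and let $C_0$ and $C_+$ be disjoint subsets of their union. Define the \emph{violation} of $g\in V_r$ by
\[
\viol(g):=\sum_{x\in C_0}|g(x)|+\sum_{x\in C_+}\max(-g(x),0).
\]
Define a pattern $\phi$ on $\T^r\times\T^J$ by setting, for $x\in Z_j$,
\begin{equation}\label{eq:phi}
\begin{aligned}
\phi(x,-\chi(x)\eps_j)&=-1&&\text{if }x\in C_0\cup C_+,\\
\phi(x,\chi(x)\eps_j)&=1&&\text{if }x\in C_0,
\end{aligned}
\end{equation}
and $\phi=0$ elsewhere.

\begin{lemma}\label{lem:signs}
Every $h\in K_{r+J}$ satisfies $\Delta_\phi(h)\ge\viol(h(\cdot,0))$. Conversely, if $g\in V_r$ and $\|g\|_1\le1$, then some $h\in K_{r+J}$ has $h(\cdot,0)=g$ and $\Delta_\phi(h)=\viol(g)$.
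\end{lemma}

\begin{proof}
Let $h\in K_{r+J}$ and $g=h(\cdot,0)$. For $x\in Z_j$, put $h^\pm=h(x,\pm\chi(x)\eps_j)$. A line sum gives $g(x)=(1-h^+)-(1+h^-)$, and both brackets are nonnegative. Hence
\begin{equation}\label{eq:parts}
1-h^+\ge\max(g(x),0),\qquad 1+h^-\ge\max(-g(x),0).
\end{equation}
Summing over the points in \eqref{eq:phi} proves the first assertion.

For the converse, we first construct $d_j\in V_r$ such that
\begin{equation}\label{eq:dj}
d_j=\chi\cdot(1-|g|/2)\ \text{ on }Z_j,\qquad |d_j|\le1-|g|/2\ \text{ on }\T^r.
\end{equation}
Write $Z_j=Z(I)$ and identify it with $\B^I$. Let $\theta$ be the extension to $\T^I$ of the function $\chi|g|/2$ on $Z_j$. The sums in \eqref{eq:extension} for distinct points of $Z_j$ are over disjoint sets. Thus $\sum_{x\in Z_j}|g(x)|\le1$, and so $|\theta|\le1/2$. Put
\[
d_j(x)=\Bigl(\prod_{i\in I}x_i-\theta(x_I)\Bigr)\,e(x_{[r]\setminus I}).
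\]
This lies in $V_r$ and has the required values on $Z_j$. Let $x\notin Z_j$. If $x_I$ has a zero entry, the first factor is at most $1/2$ in absolute value. Otherwise the first factor is at most $1$ and the second at most $1/2$ in absolute value. In both cases $|d_j(x)|\le1/2\le1-|g(x)|/2$. This proves \eqref{eq:dj}.

Now define $h\in V_{r+J}$ by
\[
h(x,t)=g(x)e(t)+\sum_{j=1}^Jd_j(x)\,t_j\prod_{i\ne j}e(t_i).
\]
Then $h(\cdot,0)=g$. If $|t|=m\ge1$, then
\[
|h(x,t)|\le2^{-m}|g(x)|+m2^{1-m}\bigl(1-|g(x)|/2\bigr)\le m2^{1-m}\le1.
\]
So $h\in K_{r+J}$. For $x\in Z_j$ we have $h^\pm=-g(x)/2\pm(1-|g(x)|/2)$, which gives equality in both parts of \eqref{eq:parts}.
\end{proof}

We apply Lemma \ref{lem:signs} to games against nature \cite{Papadimitriou}. A \emph{game of size $s$} has the set of positions $\B^s$, a starting position $a_0$, a set $W$ of winning positions, and a set $M\subseteq(\B^s)^3$ of moves, closed under exchanging the last two entries. At position $a$ the player picks a move $(a,b,c)$, and a fair coin decides whether play continues at $b$ or at $c$. Play stops when no move is available, and is lost unless it stops in $W$. We require that some move starts at $a_0$, that none starts in $W$, and that no play from $a_0$ repeats a position. Let $\rho$ be the least probability of losing that the player can achieve.

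Regard $\T^{3s}$ as a set of triples, and let $a$ range over $\B^s$. Put $x_0=(a_0,0,0)$ and $D=\{(a,a,a)\}$, and choose
\begin{gather*}
Z_1=\{(a,0,0)\},\quad Z_2=\{(0,a,0)\},\quad Z_3=\{(0,0,a)\},\quad Z_4=\B^{3s},\\
C_+=M\setminus D,\\
C_0=\{(a,0,0):a\notin W\cup\{a_0\}\}\cup Z_2\cup Z_3\cup\bigl(Z_4\setminus(M\cup D)\bigr).
\end{gather*}
With these choices, the next lemma is a form of the classical linear program for a Markov decision process \cite{Manne}.

\begin{lemma}\label{lem:flow}
Every $g\in V_{3s}$ satisfies $\viol(g)\ge\rho\,g(x_0)$. Some $g\in V_{3s}$ has $g(x_0)=1$, $\viol(g)=\rho$ and $\|g\|_1\le2^{s+1}$.
\end{lemma}

\begin{proof}
Since $2s$ is even, \eqref{eq:extension} gives $g(a,0,0)=\sum_{b,c\in\B^s}g(a,b,c)$, and likewise on $Z_2$ and $Z_3$.

If $a$ is reachable from $a_0$, let $z(a)$ be the least probability of losing from $a$. Otherwise let $z(a)=0$. Then $0\le z\le1$, $z(a_0)=\rho$, and $z=0$ on $W$. The function
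\[
\lambda(a,b,c)=z(a)-\tfrac12z(b)-\tfrac12z(c)
\]
is zero on $D$, nonpositive on $M$, and at most $1$ in absolute value. Expanding $\sum_{Z_4}\lambda g$ gives
\begin{align*}
\rho\,g(x_0)={}&\sum_{x\in Z_4}\lambda(x)g(x)-\sum_{a\ne a_0}z(a)g(a,0,0)\\
&+\frac12\sum_az(a)\bigl(g(0,a,0)+g(0,0,a)\bigr).
\end{align*}
Term by term, the right side is at most $\viol(g)$.

For the second assertion, take an optimal strategy that chooses $(a,b,c)$ and $(a,c,b)$ with equal probability. Let $\mu(a,b,c)$ be the probability that this move is played. Then $\mu=0$ on $D$. As no position is repeated, the probability that some move leads to $b$ is
\[
\nu(b)=\sum_{a,c}\mu(a,b,c)=\sum_{a,c}\mu(a,c,b).
\]
Put $g=\mu$ on $Z_4\setminus D$ and $g(a,a,a)=-\nu(a)$, and extend by \eqref{eq:extension}. Then $g$ vanishes on $Z_2\cup Z_3$ and violates no condition on $Z_4$. The value $g(a,0,0)$ is the probability of leaving $a$ minus the probability of entering it. This is $1$ at $a_0$, and elsewhere it is minus the probability of stopping at $a$. Hence $\viol(g)=\rho$. Finally, $\|g\|_1$ is twice the expected number of moves, and a play has fewer than $2^s$ moves.
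\end{proof}

We now use Lemma \ref{lem:half} to hold $g(x_0)$ at a small positive value. Put
\[
\eta=2^{-s-1},\qquad \bar v=v^{\otimes(s+1)},\qquad \bar u=(u,\dots,u)\in\T^{7(s+1)},
\]
so that $\bar v(\bar u)=\eta$. Let $\phi$ be the pattern \eqref{eq:phi} for the game, and let $r=10s+11$. Define a pattern $\Phi$ on $\T^r=\T^{3s}\times\T^4\times\T^{7(s+1)}$ by
\[
\Phi(x,t,\bar u)=\phi(x,t),\qquad
\Phi(x_0,0,t')=\bar v(t')\ \text{ for }t'\in Y^{s+1},
\]
and $\Phi=0$ elsewhere. The two parts do not overlap, because $u\notin Y$.

\begin{proposition}\label{prop:cost}
$\displaystyle\min_{H\in K_r}\Delta_\Phi(H)=\eta\rho$.
\end{proposition}

\begin{proof}
Take $g$ from the second part of Lemma \ref{lem:flow}. Lemma \ref{lem:signs}, applied to $\eta g$, gives $h\in K_{3s+4}$ with $h(x_0,0)=\eta$ and $\Delta_\phi(h)=\eta\rho$. Joining $h$ to $\bar v$ by Lemma \ref{lem:glue} gives a member of $K_r$ of cost $\eta\rho$.

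Conversely, let $H\in K_r$, and let $\Delta_1$ and $\Delta_2$ be the costs from the two parts of $\Phi$. Put $\gamma=H(x_0,0,\bar u)$. Lemmas \ref{lem:signs} and \ref{lem:flow} give $\Delta_1\ge\rho\gamma$. Apply \eqref{eq:half} to $H(x_0,0,\cdot)-\bar v$ in each of the $s+1$ groups of seven coordinates. This gives $|\gamma-\eta|\le\eta\Delta_2$. Therefore
\[
\eta\rho\le\rho\gamma+\rho\eta\Delta_2\le\Delta_1+\Delta_2.\qedhere
\]
\end{proof}

It remains to describe $\Phi$ by local events. A \emph{program of width $\kappa$} reads a word of fixed length from left to right, using at most $\kappa$ states. Its transition rule may depend on the location, and its output is a function of its final state. A game has \emph{width $\kappa$} if membership in $W$ and in $M$ is given by such programs, where triples are read in the order $a_1b_1c_1a_2b_2c_2\cdots$.

\begin{theorem}\label{thm:simulation}
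For every $\kappa$ there are constants $\ell$ and $C$ with the following property. From a game of size $s$ and width $\kappa$ one can construct, in polynomial time, a space $\Omega$ with $r=10s+11$ and $3r\le n\le Cs$, and $\ell$-local events $A_1,\dots,A_n$. Under uniform marginals, the event $F$ that none of them occurs satisfies
\begin{equation}\label{eq:simulation}
\Pl(F)=\frac{\rho}{2^{s+1}|\Omega|}.
\end{equation}
\end{theorem}

\begin{proof}
Read an argument $(x,t,t')$ of $\Phi$ with the three blocks of $x$ interleaved. To compute $\Phi$, it is enough to record:
\begin{enumerate}[label=\alph*)]
\item the states of the programs for $M$ and $W$, the latter run on the first block, with $0$ read as $1$;
\item for each block of $x$, whether it has had a zero entry and whether it has had a nonzero entry;
\item the running value of $\chi(x)$, and whether $x=x_0$ and $x\in D$ are still possible;
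\item the four entries of $t$, and the last seven symbols read;
\item whether all completed groups of $t'$ equal $u$, whether they all lie in $Y$, and in that case the product of their values under $v$.
\end{enumerate}
So $\Phi$ has a program whose width depends only on $\kappa$. Encode its states by words in $\B^b$, for a constant $b\ge1$.

Place $2b$ bits after each of the $r$ trits, and one further bit at the end. Let $F$ be the event that each group of $2b$ bits holds two copies of the code of the state reached at that point, and that the last bit is the negative of the output. This can be checked one transition at a time, with one further check for the output. Each check involves at most $\ell=4b+1$ consecutive variables. Take the failures of the checks as the events $A_j$, adding empty events to make $n$ in all.

Now let $x$ denote all $r$ trits. If $\Phi(x)=0$, no outcome $(x,y)$ lies in $F$. Otherwise exactly one does, and it has $\chi(y)=-\Phi(x)$ because the codes are doubled. Thus the measure \eqref{eq:measures} satisfies $P(F)=\Delta_\Phi(h)/|\Omega|$. Proposition \ref{prop:cost} completes the proof.
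\end{proof}

The closest earlier construction is the universality theorem of De Loera and Onn \cite{DO}, which represents every rational polytope by three-way tables with prescribed line sums. In probabilistic terms, it uses three variables, two of them with many values, and chooses the bivariate distributions to suit the polytope. Here no variable has more than three values, every proper marginal is uniform, and the game enters only through the event $F$.

\section{Complexity of union and tail bounds}\label{sec:complexity}

Consider a one-tape Turing machine whose nonhalting states, including the initial state, are \emph{existential} or \emph{random}, each with two possibly equal transitions. Suppose that on inputs of length $N$ it halts along every computation path and uses at most $p(N)\ge N$ cells, where $p$ is a polynomial.

Each input then defines a game of size $O(p(N))$. A position encodes a configuration cell by cell, with the state marked at the head. An existential configuration $a$ has a move $(a,b,b)$ for each successor $b$. A random configuration $a$ with successors $b,c$ has the moves $(a,b,c)$ and $(a,c,b)$. Accepting configurations are winning. No play repeats a position, since otherwise some computation path would be infinite. A successor differs from its predecessor only next to the head, so the width depends only on the machine.

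We use three known results.
\begin{enumerate}[label=(F\arabic*)]
\item Every language decidable in time $2^{O(N)}$ is accepted by an alternating machine in space $O(N)$ \cite{CKS}. Add a step counter so that all paths halt, and make the universal states random. Then $\rho=0$ exactly on the inputs in the language.
\item Some language decidable in time $2^{O(N)}$ is not decidable in time $O(2^N)$ \cite{HS}. By padding, some EXP-complete language is also decidable in time $2^{O(N)}$. We fix their disjoint union $L$, which has both properties.
\item Every language in EXP has a public-coin interactive proof whose verifier uses polynomial space and exponential time \cite{FL}. That is, it has a machine as above, with the existential choices supplying the prover's messages, such that $\rho\le1/3$ on inputs in the language and $\rho\ge2/3$ on all others.
\end{enumerate}
Only the statements on additive approximation use (F3).

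\begin{theorem}\label{thm:union}
There are constants $\ell$ and $c>0$ such that the following hold for uniform marginals and $\ell$-local events $A_1,\dots,A_n$.
\begin{enumerate}[label=\roman*)]
\item Deciding whether $\Pu(\bigcup_jA_j)=1$ is EXP-complete. It can be done in time $2^{O(n)}$, but not in time $O(2^{cn})$.
\item If $R(n)/\log n\to\infty$, no polynomial time algorithm decides this question on all instances with $r\le R(n)$.
\item Computing $\Pu(\bigcup_jA_j)$ to within an additive error of $3^{-n}$ is EXP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $\Pu(\bigcup_jA_j)=1-\Pl(F)$. We use two fixed machines, one from (F1) and one from (F3), both for $L$. Take $\ell$ large enough for both in Theorem \ref{thm:simulation}.

i) The upper bound is Theorem \ref{thm:algorithm}. By (F1) and \eqref{eq:simulation}, an input of length $N$ can be turned in polynomial time into an instance with $n\le C'N$, such that $\Pl(F)=0$ exactly when the input lies in $L$. This proves EXP-hardness. With $c=1/(2C')$, an algorithm running in time $O(2^{cn})$ would contradict (F2).

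ii) Suppose that some algorithm runs in time $O(n^d)$ on these instances. Increase $d$, if necessary, to cover the time needed to write down an instance. To the instance from i), append bits until $n=\lceil2^{N/d}\rceil$, each with the event that it equals $-1$. The new bits all equal $1$ on $F$, so $|F|$ and $\psi_F$ are unchanged. By \eqref{eq:bounds}, the answer is unchanged too. Since $r=O(N)=O(\log n)$, we have $r\le R(n)$ for large $N$. Hence $L$ is decidable in time $O(2^N)$, a contradiction.

iii) Since $r=10s+11$ and $n\ge3r$,
\begin{equation}\label{eq:precision}
6\cdot2^{s+1}|\Omega|<2^r|\Omega|=3^r2^n<3^n.
\end{equation}
By \eqref{eq:simulation}, an approximation to within $3^{-n}$ determines $\rho$ with error less than $1/6$. By (F3), this decides $L$.
\end{proof}

Theorems \ref{thm:algorithm} and \ref{thm:union} locate the limit of the polynomial time result of \cite{NRT} for local events. It survives $O(\log n)$ trits and, for the constant $\ell$ above, fails with $\omega(\log n)$ trits.

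We turn to the tail of a single sum. Let $S=\sum_iw_iX_i$, with integer weights $w_i$ written in binary.

\begin{theorem}\label{thm:tail}
For uniform marginals, deciding whether $\Pu(S>0)$ is at least a given rational number is EXP-complete. For some constant $c>0$, it cannot be done in time $2^{cn}$ times a polynomial in the input length. Computing $\Pu(S>0)$ to within an additive error of $3^{-n}$ is EXP-hard. These lower bounds hold even when the weights have $O(n)$ digits and $P_0(S>0)=1/2$.
\end{theorem}

\begin{proof}
The problem lies in EXP by linear programming. For hardness, take $F$ from Theorem \ref{thm:simulation}. By \eqref{eq:bounds} and \eqref{eq:simulation},
\[
\|\psi_F\|=|F|-\eta\rho.
\]
The number $|F|$ is computable in polynomial time by dynamic programming. We convert $F$ into a tail event in three steps.

\paragraph{Step 1: Linear equations.}
By an \emph{auxiliary variable} we mean $(1+\beta)/2$, where $\beta,\beta'$ are two new bits subject to the equation $\beta=\beta'$. For each $X_i$, introduce auxiliary variables $\xi_{i,a}$, $a\in\Omega_i$, with
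\[
\sum_a\xi_{i,a}=1,\qquad\sum_aa\,\xi_{i,a}=X_i.
\]
These force $\xi_{i,a}$ to be the indicator of $X_i=a$. For each word $(a_i)_{i\in I}$ listed in the description of an event $A_j$, introduce auxiliary variables $\tau_0,\dots,\tau_{\ell-1}$ with
\[
\sum_{i\in I}\xi_{i,a_i}+\sum_{m=0}^{\ell-1}2^m\tau_m=|I|-1.
\]
This has no solution if the word appears, and exactly one otherwise. Finally, add two trits $\zeta=(\zeta_1,\zeta_2)$ with the equations $\zeta_1=\zeta_2=1$.

Clearing denominators gives an integer system $Q\omega=p$, where $\omega$ lists all the variables. It has $O(n)$ equations, each with a bounded number of bounded coefficients. Its solutions correspond bijectively to the outcomes in $F$, and in each solution the new bits have product $1$.

\paragraph{Step 2: Homogeneous equations.}
Add a bit $\beta_0$, and let $G$ be the event $Q\omega=\beta_0p$. The solutions with $\beta_0=-1$ are the negatives of those with $\beta_0=1$. Hence, for a fixed sign $\sigma$,
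\[
\psi_G(x,\zeta)=
\begin{cases}
\psi_F(x),&\zeta=(1,1),\\
\sigma\psi_F(-x),&\zeta=(-1,-1),\\
0,&\text{otherwise}.
\end{cases}
\]
Restricting a member of $K_{r+2}$ to these two values of $\zeta$ shows that $\|\psi_G\|\le2\|\psi_F\|$.

To prove equality, let $h\in K_r$ attain $\|\psi_F\|$. Put $\alpha(\zeta)=\zeta_1\zeta_2$, and let $\alpha'(\zeta)\in\T$ be congruent to $-\zeta_1-\zeta_2$ modulo $3$. Both functions lie in $K_2$. Define
\[
H(x,\zeta)=h(x)\frac{\alpha(\zeta)+\alpha'(\zeta)}2+\sigma h(-x)\frac{\alpha(\zeta)-\alpha'(\zeta)}2.
\]
Then $H\in V_{r+2}$ and $|H|\le\max(|\alpha|,|\alpha'|)\le1$. It equals $h(x)$ at $\zeta=(1,1)$ and $\sigma h(-x)$ at $\zeta=(-1,-1)$. Thus $\|\psi_G\|=2\|\psi_F\|$.

\paragraph{Step 3: One inequality.}
Let $B$ be an integer constant larger than the absolute value of every possible entry of $Q\omega-\beta_0p$. As in the usual reductions to subset sum, the linear form
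\[
T=\sum_jB^j(Q\omega-\beta_0p)_j
\]
vanishes exactly on $G$. Add a last bit $\beta_1$ and put $S=2T+\beta_1$. This sum is always odd, and it is symmetric under $P_0$. So $P_0(S>0)=1/2$. Moreover
\[
\sum_{\beta_1\in\B}\beta_1\mathbf 1\{2T+\beta_1>0\}=\mathbf 1\{T=0\},
\]
and so $\psi_{\{S>0\}}=\psi_G$. On the enlarged space $\Omega'$, formula \eqref{eq:bounds} gives
\begin{equation}\label{eq:tail}
\Pu(S>0)=\frac12+\frac{2|F|-2^{-s}\rho}{|\Omega'|}.
\end{equation}

Thus $\Pu(S>0)\ge\frac12+2|F|/|\Omega'|$ exactly when $\rho=0$. There are $\Theta(s)$ variables, and the weights have $O(s)$ digits. At most a third of the variables are trits, so \eqref{eq:precision} also holds for $\Omega'$. The assertions now follow from (F1)--(F3) as in Theorem \ref{thm:union}.
\end{proof}

Sharp probability bounds have been treated as linear programs of exponential size since Hailperin \cite{Hailperin}. Hardness results are known for other kinds of given information. Kaski, Mannila and Mohapatra \cite{KMM} proved NP-hardness for union bounds with prescribed intersection probabilities. Altschuler and Boix-Adser\`a \cite{AB} proved NP-hardness for several transport problems in which only univariate marginals are prescribed. Such results exclude polynomial time algorithms if $\mathrm P\ne\mathrm{NP}$, whereas Theorems \ref{thm:union} and \ref{thm:tail} exclude them outright. General linear programs with succinct descriptions are known to be EXP-hard \cite{FKS}. The new point here is that the fixed constraints of $(n-1)$-wise independence are already enough.

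\section{Examples}\label{sec:examples}

We end with three examples that contrast these results with the formulas for two-valued variables.

\begin{example}[Probabilistic method]\label{ex:tiny}
In \cite[Example 18]{NRT}, sharp bounds certify that a family of bad events can be avoided with positive probability. Theorem \ref{thm:union} shows that, for local events on bits and trits, it is EXP-complete to decide whether $(n-1)$-wise independence gives such a guarantee. In particular, $\Pl(F)$ cannot be approximated within any finite factor in polynomial time.

The guaranteed probability can also be extremely small. Let $s\ge2$, and read the positions as the integers $0,\dots,2^s-1$ in binary. Start at $0$, and let $2^s-1$ be the only winning position. From $a\le2^s-3$, the coin leads to $a+1$ or to $2^s-1$. This game has bounded width, and $\rho=2^{-(2^s-2)}$. Theorem \ref{thm:simulation} gives $n=\Theta(s)$ local events with
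\[
0<\Pl(F)<2^{-2^s}.
\]
If all the variables are fair bits, \eqref{eq:bounds} shows that a positive sharp bound is at least $2^{-n}$.
\end{example}

\begin{example}[Length of an exact answer]
Apply \eqref{eq:tail} to the game of Example \ref{ex:tiny}. The number $|\Omega'|\,\Pu(S>0)$ is an integer minus $2^{-(2^s+s-2)}$. The denominator of $\Pu(S>0)$ is therefore at least $2^{2^s}$. So a sum of $n$ variables, with weights of $O(n)$ digits, can have a sharp tail bound that takes $2^{\Omega(n)}$ digits to write as a fraction. Under mutual independence, the same tail probability is $1/2$.
\end{example}

\begin{example}[Events involving two variables]
Suppose first that each event involves one variable. For a union, we may merge the events attached to the same variable, which leaves $n$ possibly empty events that are $(n-1)$-wise independent. Every $(n-1)$-wise independent law of their indicators with the right marginals arises from a member of $\mathcal P$: given the indicators, sample the $X_i$ independently from their conditional distributions. Hence \cite[Corollary 15]{NRT} gives the sharp union bounds, however many trits there are.

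Two variables per event are enough for hardness. Start from Theorem \ref{thm:simulation}. For each word $(a_i)_{i\in I}$ listed in the description of an event $A_j$, insert a new bit $\beta$ next to $I$ and introduce the events
\[
\{\beta=-1,\ X_i\ne a_i\},\qquad i\in I.
\]
Discard the old events, and let $F'\subseteq\Omega'$ be the event that none of the new ones occurs. The sum of the permitted values of $\beta$ is $0$ if the word appears and $1$ otherwise. Hence $\psi_{F'}=\psi_F$, and
\[
\Pl(F')=\frac{|F'|-|F|+\eta\rho}{|\Omega'|}.
\]
The new events are $\ell'$-local for a constant $\ell'$, so $|F'|$ is computable in polynomial time. Comparing the sharp upper bound for their union with a given rational number is therefore EXP-complete.
\end{example}

We have not tried to minimize $\ell$. The proof of Theorem \ref{thm:tail} uses large weights, and we leave open the complexity of the tail bound when the weights are polynomially bounded.

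\end{document}
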